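\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\la}{\lambda}
\newcommand{\I}{\mb{I}}
\newcommand{\Sighat}{\widehat{\Sigma}}
\newcommand{\Sigtil}{\widetilde{\Sigma}}
\newcommand{\Sigs}{\Sigma^{*}}
\newcommand{\Ths}{\Theta^{*}}
\newcommand{\Thh}{\widehat{\Theta}}
\newcommand{\Ss}{\mb{S}^{*}}
\newcommand{\Ls}{\mb{L}^{*}}
\newcommand{\Wh}{\widehat{\mb{W}}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

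\title{Sharp Error Bounds for Learning Latent Variable\\ Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent variable Gaussian graphical model (LVGGM) is usually fitted by maximizing the likelihood under an $\ell_1$ and a nuclear norm penalty. We determine the worst-case error of this estimator up to constants. Suppose there are $p$ observed variables and $r$ latent variables of arbitrary strength, the conditional precision matrix is well conditioned with $d\le p^{1-\epsilon}$ non-zeros per row, and the low-rank component has coherence $\xi\le c/d$. From $n\gtrsim d^2\log p+r$ samples, the best tuning above the noise level gives a symmetrized Kullback--Leibler error of order
\[
\frac{pd\log p+rp}{n}+\min\Big\{\frac{p^2d\,\xi^2}{n},\ r\sqrt{\frac pn}\Big\}.
\]
No estimator can improve on the first term, even when the covariance matrix has effective rank at most two. The upper bounds imply Frobenius norm bounds, and need neither an incoherence condition on the Fisher information nor a bound on the largest eigenvalue of the covariance matrix. When $n\le p$ the estimator is minimax optimal with no incoherence assumption of any kind.
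\end{abstract}

\section{Introduction}

Prediction and detection with high-dimensional Gaussian data rest on an estimate of the precision matrix. A sparse Gaussian graphical model (GGM) makes such an estimate possible from few samples, but a handful of unobserved factors, such as market movements or movie genres, is enough to destroy sparsity. The LVGGM accounts for them by adding a low-rank matrix to the sparse one. Its standard estimator is the regularized maximum likelihood (ML) program of \citet{cpw}.

\citet{meh} bounded the Frobenius error of this estimator, with the advertised rate $\sqrt{(s+\reff\, r)\log p/n}$. Here $s$ counts the non-zeros of the sparse part and $\reff$ is the effective rank of the covariance matrix $\Sigs$. Their main theorem has three limitations. It assumes that the estimate is already close to the truth. Its two conditions on the Fisher information cannot hold together as stated (Section~\ref{sec:assump}). Finally, its low-rank penalty, and hence its error bound, is proportional to $\|\Sigs\|_2$, which is of order $p$ when a factor has a non-negligible effect on every variable.

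In this paper we remove all three limitations for the same estimator, and we show that the resulting bounds are sharp.
\begin{itemize}
\item We prove a global oracle inequality under explicit conditions on the graph and on a subspace of our choice (Theorem~\ref{thm:det}). The penalties and the error are governed by the $(r+1)$-th eigenvalue of $\Sigs$ instead of the first (Theorem~\ref{thm:stoch}). One tuning therefore serves weak and arbitrarily strong latent variables, and $n$ may be far smaller than $p$.
\item We prove a minimax lower bound that the estimator attains for every low-rank component when $n\le p$, and for incoherent ones at all larger $n$. The bound persists when $\reff\le2$, so the term $rp/n$ cannot be replaced by $\reff\, r\log p/n$ (Theorem~\ref{thm:minimax}).
\item We show that for large $n$ the estimator does pay for coherence, however it is tuned above the noise level, and we find the order of the price (Theorem~\ref{thm:bias} and Corollary~\ref{cor:exact}).
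\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} sets up the problem. The results are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. Full proofs are in the Appendix. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the elementwise norms, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ and the symbols $\lesssim,\asymp$ stand for positive absolute constants unless a dependence is stated. Throughout, $p\ge2$.

\section{Background and Related Work}\label{sec:rel}

For sparse GGM, Frobenius bounds for the graphical lasso go back to \citet{rothman}. For LVGGM, \citet{cpw} prove recovery of the graph and the rank from $n\gtrsim p$ samples, under irrepresentability and minimum signal conditions. \citet{meh} study parameter error through the framework of \citet{yang}. \citet{xu} reach the squared error $(s\log p+rp)/n$ with a nonconvex algorithm. They assume that $\Sigs$ has bounded spectrum and that the low-rank part is not spiky, and their initialization inverts the sample covariance matrix and needs $n\gtrsim rs\log p$.

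The closest recent work is by \citet{peng}, who study a robust variant of the convex program with an indefinite low-rank part. On a neighborhood of the isotropic model they prove a lower bound $(pd+rp)/n$ for the squared Frobenius error. Their upper bound on that class exceeds it by a factor $(1+\min\{d,r\})\log p$ times an incoherence parameter. For LVGGM our bounds match, and hold far from isotropy. We do not treat contamination or support recovery.

Strong factors are commonly handled by first removing principal components \citep{fan,wang}, which relies on an eigengap. Our results show that the ML program needs no such step. In matrix decomposition, \citet{agarwal} replace incoherence by a spikiness constraint, at the cost of an error term that does not vanish with the noise. \citet{zhuang} give general Kullback--Leibler bounds proportional to the penalty of the true parameter; our term $r\sqrt{p/n}$ is a ``slow rate'' of this kind, and we show that it is attained.

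Two ideas in our proofs are borrowed. The fixed-point construction of a dual certificate follows \citet{cspw} and \citet{hsu}. Using a certificate to bound a symmetric Bregman divergence is a standard device in inverse problems \citep{burger}. The main new ingredients are a splitting of the sample covariance matrix that removes the effect of factor strength (Lemma~\ref{lem:split}) and the hard instances of Theorem~\ref{thm:bias}.

\section{Problem Setup}\label{sec:setup}

\subsection{Latent Variable Gaussian Graphical Models}

We observe $n$ independent samples from $\mathcal N(0,\Sigs)$, stored as the columns of $\mb X\in\mathbb R^{p\times n}$, and put $\Sighat=\mb X\mb X^T/n$. The precision matrix is
\[
\Ths=(\Sigs)^{-1}=\Ss+\Ls,\qquad \Ls\preceq0 .
\]
Here $\Ss$ is the precision matrix given the latent variables, and the rank of $\Ls$ is at most their number. We fix $b\ge\|\Ss\|_2$, so that $\Ths\preceq b\I$ and $-\Ls\preceq b\I$. The effective rank is $\reff=\tr(\Sigs)/\|\Sigs\|_2$.

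The matrix $\Sigs-(\Ss)^{-1}=-\Sigs\Ls(\Ss)^{-1}$ has the same rank as $\Ls$. If that rank is at most $r$, the top $r$ eigenvalues of $\Sigs$ can be arbitrarily large, but the next one satisfies
\begin{equation}\label{eq:weyl}
\la_{r+1}(\Sigs)\le 1/\la_{\min}(\Ss).
\end{equation}

\subsection{Regularized ML Estimation of LVGGM}

For $\la,\mu>0$ let $\cR(\mb S,\mb L)=\la\|\mb S\|_1+\mu\|\mb L\|_*$. The estimator is $\Thh=\widehat{\mb S}+\widehat{\mb L}$, where the symmetric matrices $\widehat{\mb S},\widehat{\mb L}$ solve
\begin{equation}\label{eq:ml}
\min_{\mb L\preceq0,\ \mb S+\mb L\succ0}\ \ip{\Sighat}{\mb S+\mb L}-\log\det(\mb S+\mb L)+\cR(\mb S,\mb L).
\end{equation}
This is the program analyzed by \citet{meh}. Its sublevel sets are compact, so a solution exists, and $\Thh$ is unique by strict convexity.

\subsection{Measures of Error}

Let $\KL(\Ths\|\Theta)$ be the Kullback--Leibler divergence between the centered Gaussians with these precision matrices. Our loss is the symmetrized divergence
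\begin{equation}\label{eq:loss}
\begin{split}
\D(\Theta,\Ths)&=2\KL(\Ths\|\Theta)+2\KL(\Theta\|\Ths)=\ip{\Sigs-\Theta^{-1}}{\Theta-\Ths}\\
&=\|\Theta^{-1/2}(\Theta-\Ths)(\Ths)^{-1/2}\|_F^2 .
\end{split}
\end{equation}
It is unchanged when both arguments are inverted, and it controls the Frobenius error. Let $[\Theta]_b$ be $\Theta$ with every eigenvalue above $b$ lowered to $b$. Lemma~\ref{lem:loss} in the Appendix gives, with $\D=\D(\Theta,\Ths)$,
\begin{equation}\label{eq:frob}
\|\Theta-\Ths\|_F\le b\big(\sqrt{\D}+\D\big),\qquad \|[\Theta]_b-\Ths\|_F\le b\sqrt{2\D}.
\end{equation}
Thus a bound $\D\le\varepsilon$ yields Frobenius error at most $2b\sqrt\varepsilon$ for $\Thh$ when $\varepsilon\le1$, and for $[\Thh]_b$ always.

\section{Error Bounds on ML LVGGM Estimation}\label{sec:theory}

We first introduce notation and assumptions. We then state a deterministic bound and its probabilistic form, followed by the lower bounds.

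\subsection{Subspace Notation}

Let $E$ be a symmetric set of $s$ index pairs with at most $d$ in each row. Let $\omega\le d$ be an upper bound on the spectral norm of its $0/1$ indicator matrix; one can always take $\omega=\min\{d,\sqrt s\}$. Let $U\subseteq\mathbb R^p$ be a subspace of dimension $k$, with orthogonal projector $\mb P$, and put $\mb Q=\I-\mb P$. We say that $U$ has \emph{coherence} at most $\xi$ if $\max_i\mb P_{ii}\le\xi$; this forces $\xi\ge k/p$. The approximation error of the pair $(E,U)$ is
\[
r_\perp^*=\la\|\Ss_{E^c}\|_1+\mu\|\mb Q\Ls\mb Q\|_* .
\]

\subsection{Assumptions on Degree and Coherence}\label{sec:assump}

\begin{assumption}[\textbf{Degree}]\label{as:deg}
$4\la\omega\le\mu$ and $8b\la\omega\le1$.
\end{assumption}

\begin{assumption}[\textbf{Coherence}]\label{as:coh}
$4\mu\xi\le\la$ and $16d\xi\le1$.
\end{assumption}

Assumption~\ref{as:coh} concerns the chosen subspace $U$, not $\Ls$. It always holds for $U=\{0\}$ and $\xi=0$.

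For comparison, \citet{meh} make two assumptions on the Fisher information $\mathcal F^*=\Sigs\otimes\Sigs$. The first bounds its quadratic form below by $\kappa^*_{\min}>0$ on a set containing non-zero matrices, so $\kappa^*_{\min}\le\|\mathcal F^*\|_2$. The second bounds the norms of $\cP_E\mathcal F^*\cP_U$, $\cP_{E^\perp}\mathcal F^*\cP_U$, $\cP_E\mathcal F^*\cP_{U^\perp}$ and $\cP_{E^\perp}\mathcal F^*\cP_{U^\perp}$ by $\kappa^*_{\min}/(c_1\Lambda^2)$. In their notation $c_1>16$ and $\Lambda\ge5$, and $(\cP_E,\cP_{E^\perp})$ and $(\cP_U,\cP_{U^\perp})$ are pairs of complementary projections. The four operators sum to $\mathcal F^*$, so $\|\mathcal F^*\|_2\le\kappa^*_{\min}/100$, a contradiction. Those assumptions therefore have to be replaced.

\subsection{Error Bounds for LVGGM Estimation}

\begin{thm}\label{thm:det}
Let $(E,U)$ satisfy Assumptions~\ref{as:deg} and~\ref{as:coh}. Suppose that $\Sighat=\Sigtil+\mb N$ for some symmetric matrices with $\Sigtil\succeq\Sigs/2$ and
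\begin{equation}\label{eq:reg}
\la\ge4\max\{\|\mb N\|_\infty,\|\mb Q\mb N\mb Q\|_\infty\},\qquad \mu\ge2\|\mb N\|_2 .
\end{equation}
Then
\begin{equation}\label{eq:det}
\D(\Thh,\Ths)\le 4\D(\Sigtil,\Sigs)+64b^2\la^2s+80k\min\{b\mu,b^2\mu^2\}+8r_\perp^* .
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
We construct an approximate subgradient of the penalty at $\Ths$ that cancels $\mb N$ up to a matrix of small spectral and Frobenius norm. We compare it with the subgradient at $\Thh$ and apply a Fenchel inequality for $\D$ that holds on the whole positive definite cone. No Taylor expansion is used, so $\Thh$ need not be close to $\Ths$. See Appendix~\ref{app:det}.
\end{proof}

Two remarks are in order.
\begin{itemize}
\item Take $\Sigtil=\Sigs$. Whenever the right side of \eqref{eq:det} is at most one, \eqref{eq:frob} gives
\[
\|\Thh-\Ths\|_F\lesssim b^2\max\{\la\sqrt s,\mu\sqrt k\}+b\sqrt{r^*_\perp}.
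\]
This is the conclusion of Theorem~1 of \citet{meh}, with curvature $b^{-2}$ and without their Fisher and burn-in conditions.
\item The estimator does not know the splitting. Fluctuations of $\Sighat$ that are large in absolute terms but small relative to $\Sigs$ can be placed in $\Sigtil$, and the penalties need not dominate them.
\end{itemize}

The next theorem uses this freedom to absorb the top $r$ eigendirections of $\Sigs$.

\begin{thm}\label{thm:stoch}
There is an absolute constant $C_0\ge1$ with the following property. Let $0\le r<p$, $\rho\ge\la_{r+1}(\Sigs)$ and $n\ge C_0(r+\log p)$, and let
\begin{equation}\label{eq:tune}
\la\ge\la_0:=C_0\rho\sqrt{\frac{\log p}n},\qquad \mu\ge\mu_0:=C_0\rho\Big(\sqrt{\frac pn}+\frac pn\Big).
\end{equation}
For any fixed $(E,U)$ satisfying Assumptions~\ref{as:deg} and~\ref{as:coh}, with probability at least $1-1/p$,
\[
\D(\Thh,\Ths)\le C\,\frac{rp}n+64b^2\la^2s+80k\min\{b\mu,b^2\mu^2\}+8r_\perp^* .
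\]
\end{thm}

\begin{proof}[Proof sketch]
We put every term of $\Sighat$ that involves the top $r$ factors into $\Sigtil$. For $n<p$ the resulting matrix need not dominate $\Sigs/2$. We repair this by completing a square, and move a centered version of the added term into $\mb N$. See Appendix~\ref{app:stoch}.
\end{proof}

\begin{cor}\label{cor:rates}
Suppose $a\I\preceq\Ss\preceq b\I$, $\Ss$ is supported on $E$, and $\Ls$ has rank at most $r<p$. Let $\rho=1/a$ and $\mu=\max\{\mu_0,4\omega\la_0\}$, and assume $n\ge C(\omega^2\log p+r)$. Each of the following holds with probability at least $1-1/p$. All constants depend only on $b/a$.
\begin{itemize}
\item[(i)] With $\la=\la_0$ and no further condition on $\Ls$,
\[
\D(\Thh,\Ths)\lesssim\frac{s\log p+rp}n+r\sqrt{\frac{p+\omega^2\log p}n}.
\]
In particular, $\D(\Thh,\Ths)\lesssim(s\log p+rp)/n$ if $n\le p$.
\item[(ii)] If $n\ge p$ and the column space of $\Ls$ has coherence at most $\xi\le c/d$, then with $\la=\max\{\la_0,4\xi\mu_0\}$,
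\[
\D(\Thh,\Ths)\lesssim\frac{s(\log p+p\xi^2)+r(p+\omega^2\log p)}n .
\]
\end{itemize}
\end{cor}

\subsection{Lower Bounds}

Let $\cP(d,r,\xi)$ be the class of matrices $\Ths=\Ss+\Ls\succ0$ in which $\I/2\preceq\Ss\preceq2\I$ has at most $d$ non-zeros per row, and $\Ls\preceq0$ has rank at most $r$ and a column space of coherence at most $\xi$. The class places no bound on $\|\Sigs\|_2$. Our first lower bound applies to all estimators.

\begin{thm}\label{thm:minimax}
Let $2\le d\le cp$, $1\le r\le cp$, $\xi\ge10r/p$ and $n\ge d^2\log p+r$. For every positive definite estimator $\check\Theta$ there is $\Ths\in\cP(d,r,\xi)$ such that, with probability at least $1/8$,
\[
\KL(\Ths\|\check\Theta)\ge c\,\frac{pd\log(p/d)+rp}n .
\]
If $n\ge p$, the same holds for $\|\check\Theta-\Ths\|_F^2$. If $r\ge2$, both statements remain true on the subclass with $\reff\le2$ and $\max_i\Sigs_{ii}\le11$.
\end{thm}

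The second lower bound concerns the program \eqref{eq:ml}. Define
\[
\Phi=\min\Big\{\frac{p^2d\,\xi^2}n,\ r\sqrt{\frac pn}\Big\}.
\]

\begin{thm}\label{thm:bias}
Let $n\ge p$, $d\ge1$, $1\le r\le p/8$ and $4r/p\le\xi\le1/d$. For every $\la\ge\sqrt{\log p/n}$ and $\mu\ge\sqrt{p/n}$ there is $\Ths\in\cP(d,r,\xi)$, with spectrum in $[1/2,2]$, such that on the event
\begin{equation}\label{eq:meh}
\la\ge2\|\Sighat-\Sigs\|_\infty,\qquad\mu\ge2\|\Sighat-\Sigs\|_2
\end{equation}
we have $\D(\Thh,\Ths)\ge c\Phi$ and $\|\Thh-\Ths\|_F^2\ge c\min\{1,\Phi\}$.
\end{thm}

\begin{proof}[Proof sketch]
If $\la$ or $\mu$ is large, ordinary shrinkage produces the error. Otherwise we use latent directions with a concentrated head and a faint, spread-out tail. A small change to the tail block then allows a different sparse plus low-rank decomposition whose penalty is smaller by order $\mu r$, and this pulls the estimate away from the truth. See Appendix~\ref{app:bias}.
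\end{proof}

Condition \eqref{eq:meh} is the tuning condition of \citet{meh}. So although their incoherence assumption must be replaced, it cannot simply be deleted. Combining our bounds gives the exact order of the error. Let $\mathrm{err}(\la,\mu)$ be the infimum of those $x$ for which $\Pr\{\D(\Thh,\Ths)>x\}\le1/10$ for all $\Ths\in\cP(d,r,\xi)$.

\begin{cor}\label{cor:exact}
Fix $\epsilon>0$. Let $2\le d\le p^{1-\epsilon}$, $1\le r\le cp$ and $n\ge C(d^2\log p+r)$, and take $\rho=2$ in \eqref{eq:tune}. Assume either
\begin{itemize}
\item[(a)] $10r/p\le\xi\le c/d$; or
\item[(b)] $\xi=1$ (no restriction on coherence), $d^2\log p\le p$ and $n\le p^3/r^2$.
\end{itemize}
Then, with constants depending only on $\epsilon$,
\[
\inf_{\la\ge\la_0,\ \mu\ge\mu_0}\mathrm{err}(\la,\mu)\ \asymp\ \frac{pd\log p+rp}n+\Phi .
\]
\end{cor}

\emph{Remark:} By Theorem~\ref{thm:minimax}, the estimator is minimax optimal whenever the first term dominates. This happens for every $\xi$ if $n\le p$. It also happens for every $n$ if $\xi\asymp r/p$, throughout the range $rd\le cp$, because then $\Phi\lesssim dr^2/n\lesssim rp/n$. When $\Phi$ dominates by more than a logarithmic factor, the fault lies with the estimator. Indeed, on the models with spectrum in $[1/2,2]$, which include those of Theorem~\ref{thm:bias}, exhaustive search achieves $\D\lesssim(pd+rp)\log(np)/n$ (Appendix~\ref{app:exact}).

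\section{Examples}\label{sec:ex}

Let the conditional model be a well-conditioned chain, so that $d=3$.

\emph{Strong factors.} Suppose $r$ is bounded and $\|\Sigs\|_2\asymp p$, so that $\reff\asymp1$. Theorem~2 of \citet{meh} takes $\mu\asymp p\sqrt{\log p/n}$. Even with constant curvature, its bound on the squared error is of order $p^2\log p/n$. Corollary~\ref{cor:rates} gives $p\log p/n$. This holds for all loadings if $C\log p\le n\le p$, and for all larger $n$ if $\xi\lesssim\sqrt{\log p/p}$.

\emph{Small effective rank.} Let $r\asymp\sqrt p$, $\xi\asymp r/p$, $\reff\le2$ and $n\ge p$. Then $(s+\reff\,r)\log p/n\asymp p\log p/n$, whereas the optimal squared error is of order $p^{3/2}/n$, and \eqref{eq:ml} attains it in $\D$.

\emph{One coherent factor.} Let $r=1$ and $n=p^2$. The worst-case error of the best-tuned estimator is of order $\log p/p+\min\{\xi^2,p^{-1/2}\}$. It starts to grow at $\xi\asymp\sqrt{\log p/p}$ and levels off at $\xi\asymp p^{-1/4}$.

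\section{Conclusions}\label{sec:conc}

The error of regularized ML estimation of an LVGGM is bounded independently of the strength of the latent variables. Their coherence matters only when $n$ exceeds $p$, and then costs the term $\Phi$. Our bounds concern the precision matrix and not its two components separately, and their constants depend on the condition number of $\Ss$. Theorem~\ref{thm:bias} covers fixed tunings above the noise level; we leave smaller and data-dependent tunings open.

\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

\paragraph{Properties of the loss.} The following lemma takes the place of restricted strong convexity.

\begin{lem}\label{lem:loss}
Let $\Theta\succ0$, $0\prec\Ths\preceq b\I$, $\Delta=\Theta-\Ths$ and $\D=\D(\Theta,\Ths)$. Let $\mb T$ be symmetric.
\begin{itemize}
\item[(a)] $\|\Delta\|_F\le b(\sqrt\D+\D)$ and $|\ip{\mb T}{\Delta}|\le b(\|\mb T\|_F\sqrt\D+\|\mb T\|_2\D)$.
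\item[(b)] $\|[\Theta]_b-\Ths\|_F^2\le4b^2\KL(\Ths\|\Theta)\le2b^2\D$.
\item[(c)] Let $\theta>0$ and $\mb T\succeq-\theta\Sigs$, and let $t_i$ be the eigenvalues of $\mb T'=(\Ths)^{1/2}\mb T(\Ths)^{1/2}$. Then
\[
-\ip{\mb T}{\Delta}\le\theta\D+\sum_i\frac{t_i^2}{2\theta+t_i}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\mb Y=(\Sigs)^{1/2}\Theta(\Sigs)^{1/2}$ have eigenvalues $y_i$, and let $\phi(y)=(y-1)^2/y$. Then $\D=\sum_i\phi(y_i)$, $\ip{\mb T}{\Delta}=\ip{\mb T'}{\mb Y-\I}$ and $\|\Delta\|_F\le b\|\mb Y-\I\|_F$.

(a) From $(y-1)^2\le\phi(y)(1+|y-1|)$ we get $|y-1|\le\sqrt{\phi(y)}+\phi(y)$. Both claims follow by working in an eigenbasis of $\mb Y$, since each of the two norms of $\mb T'$ is at most $b$ times that of $\mb T$.

(b) Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be the eigenpairs of $\Theta$ and $\Ths$. Since $x-1-\log x\ge(x-1)^2/(2\max\{1,x\}^2)$,
\[
2\KL(\Ths\|\Theta)=\sum_{i,j}(u_i^Tv_j)^2\Big(\frac{\alpha_i}{\beta_j}-1-\log\frac{\alpha_i}{\beta_j}\Big)\ge\sum_{i,j}(u_i^Tv_j)^2\frac{(\alpha_i-\beta_j)^2}{2\max\{\alpha_i,\beta_j\}^2}.
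\]
For $\beta\le b$ we have $|\alpha-\beta|/\max\{\alpha,\beta\}\ge|\min\{\alpha,b\}-\beta|/b$. Hence the last sum is at least $\|[\Theta]_b-\Ths\|_F^2/(2b^2)$.

(c) Work in an eigenbasis of $\mb T'$. As $(\mb Y^{-1})_{ii}\ge1/\mb Y_{ii}$, we have $\sum_i\phi(\mb Y_{ii})\le\D$. For $t\ge-\theta$ and $y>0$,
\[
-t(y-1)-\theta\phi(y)=t+2\theta-(t+\theta)y-\frac\theta y\le t+2\theta-2\sqrt{\theta(\theta+t)}\le\frac{t^2}{2\theta+t}.
\]
Sum this over $(t,y)=(t_i,\mb Y_{ii})$.
\end{proof}

\paragraph{Optimality conditions.} Let $\cW$ be the set of symmetric $\mb W$ with $\|\mb W\|_\infty\le\la$ and $\mb W\succeq-\mu\I$. Equivalently,
\begin{equation}\label{eq:dual}
\ip{\mb W}{\mb S+\mb L}\le\cR(\mb S,\mb L)\quad\text{for all symmetric $\mb S$ and all $\mb L\preceq0$}.
\end{equation}
Put $\Wh=\Thh^{-1}-\Sighat$. By first-order optimality, $(\widehat{\mb S},\widehat{\mb L})$ minimizes $\cR(\mb S,\mb L)-\ip{\Wh}{\mb S+\mb L}$ over the cone $\{\mb L\preceq0\}$. This function is positively homogeneous, so its minimum is zero. Thus $\Wh\in\cW$, and \eqref{eq:dual} is an equality for $\Wh$ at $(\widehat{\mb S},\widehat{\mb L})$. Since also $\widehat{\mb S}\succeq\Thh\succ0$ has positive diagonal,
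\begin{equation}\label{eq:kkt}
\Wh\in\cW,\qquad\Wh_{ii}=\la\ \text{ for all }i,\qquad\ip{\Wh-\mb W}{\Thh}\ge0\ \text{ for all }\mb W\in\cW .
\end{equation}

\paragraph{The certificate.} For symmetric $\mb M$ supported on $E$ we have $\|\mb M\|_2\le\omega\|\mb M\|_\infty$. Let $\mathcal T(\mb M)=\mb M-\mb{QMQ}=\mb{PM}+\mb{MP}-\mb{PMP}$. Since $|\mb P_{ij}|\le\xi$ and $\|\mb Pe_i\|_2^2\le\xi$, each of these three terms has entries at most $d\xi\|\mb M\|_\infty$. So $\|\mathcal T(\mb M)\|_\infty\le\frac3{16}\|\mb M\|_\infty$. The matrix $\mb H=\mu\mb P+\mb{QNQ}$ has $\|\mb H\|_\infty\le\la/2$ by Assumption~\ref{as:coh} and \eqref{eq:reg}. By contraction, the equation
\[
\mb M=\big(\la\sign(\Ss)+\mb H+\mathcal T(\mb M)\big)_E
\]
has a solution with $\|\mb M\|_\infty\le\frac{16}{13}\cdot\frac32\la\le2\la$. Hence $\|\mb M\|_2\le2\la\omega\le\mu/2$. Define
\[
\mb W=\mb{QMQ}-\mb H=\mb M-\mathcal T(\mb M)-\mb H .
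\]
On $E$ it equals $\la\sign(\Ss)$, and off $E$ its entries are at most $3\la/8+\la/2$ in modulus. Also $\mb W+\mu\I=\mb Q(\mu\I+\mb M-\mb N)\mb Q$ lies between $0$ and $2\mu\mb Q$. Thus $\mb W\in\cW$, and
\begin{equation}\label{eq:gap}
\cR(\Ss,\Ls)-\ip{\mb W}{\Ths}=\la\|\Ss\|_1-\ip{\mb W}{\Ss}+\ip{\mb W+\mu\I}{-\Ls}\le2r^*_\perp .
\end{equation}

\paragraph{Conclusion.} Let $\Delta=\Thh-\Ths$ and $\D=\D(\Thh,\Ths)$. By \eqref{eq:dual}, \eqref{eq:kkt} and \eqref{eq:gap}, $\ip{\Wh-\mb W}{\Delta}\ge-2r^*_\perp$. Since $\Thh^{-1}=\Sigtil+\mb N+\Wh$,
\begin{equation}\label{eq:basic}
\D\le-\ip{\Sigtil-\Sigs}{\Delta}-\ip{\mb V}{\Delta}+2r^*_\perp,
\end{equation}
where
\[
\mb V=\mb N+\mb W=\mb P(\mb N-\mu\I)\mb P+(\mb{PNQ}+\mb{QNP})+\mb{QMQ}.
\]
The three summands are orthogonal, with spectral norms at most $3\mu/2$, $\mu/2$ and $2\la\omega\le\mu/2$. The first has rank at most $k$ and the second at most $2k$. So $\|\mb V\|_F^2\le3k\mu^2+4\la^2s$.

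Suppose first that $k=0$ or $b\mu\le1/10$. Then $b\|\mb V\|_2\le1/4$; for $k=0$ this is Assumption~\ref{as:deg}. Hence $\mb V\succeq-\Sigs/4$. Lemma~\ref{lem:loss}(c), with $\theta=1/2$ and $\theta=1/4$ respectively, gives
\[
-\ip{\Sigtil-\Sigs}{\Delta}\le\tfrac12\D+\D(\Sigtil,\Sigs),\qquad-\ip{\mb V}{\Delta}\le\tfrac14\D+4b^2\|\mb V\|_F^2 .
\]
Substituting in \eqref{eq:basic},
\[
\D\le4\D(\Sigtil,\Sigs)+64b^2\la^2s+48b^2\mu^2k+8r^*_\perp,
\]
which implies \eqref{eq:det}. If $k>0$ and $b\mu>1/10$, apply this bound with $\{0\}$ in place of $U$. Since $\|\Ls\|_*\le\|\mb Q\Ls\mb Q\|_*+bk$, the term $8r^*_\perp$ grows by at most $8b\mu k\le80k\min\{b\mu,b^2\mu^2\}$. \qed

\section{Proofs of Theorem~\ref{thm:stoch} and Corollary~\ref{cor:rates}}\label{app:stoch}

Theorem~\ref{thm:stoch} follows at once from Theorem~\ref{thm:det} and the next lemma.

\begin{lem}\label{lem:split}
Under the conditions of Theorem~\ref{thm:stoch}, with probability at least $1-1/p$ there is a splitting $\Sighat=\Sigtil+\mb N$ that satisfies \eqref{eq:reg}, $\Sigtil\succeq\Sigs/2$ and $\D(\Sigtil,\Sigs)\le Crp/n$. For $r=0$ one can take $\Sigtil=\Sigs$.
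\end{lem}

\begin{proof}
Let $\Sigma_0=[\Sigs]_\rho$. Then $\Sigs=\mb{AA}^T+\Sigma_0$ for some $\mb A\in\mathbb R^{p\times r}$. We may write $\mb X=\mb{AZ}+\mb Y$, where $\mb Z$ and $\mb Y$ are independent and have i.i.d.\ columns with laws $\mathcal N(0,\I_r)$ and $\mathcal N(0,\Sigma_0)$. Put
\[
\Psi=\frac{\mb{ZZ}^T}n,\qquad\mb R=\frac{\mb{YZ}^T}n,\qquad\mb B=\frac{\I_n}n-\frac{4\mb Z^T\mb Z}{n^2},\qquad\gamma=\frac{4\tr\Psi}n=1-\tr\mb B,
\]
and define
\begin{align*}
\mb N&=\mb{YBY}^T-(1-\gamma)\Sigma_0,\\
\Sigtil&=\mb A\Psi\mb A^T+\mb{AR}^T+\mb{RA}^T+4\mb{RR}^T+(1-\gamma)\Sigma_0 .
\end{align*}
These sum to $\Sighat$, because $\mb{YBY}^T=\mb{YY}^T/n-4\mb{RR}^T$. We use four events, each of probability at least $1-1/(4p)$ for suitable constants.

The first is $\|\Psi-\I\|_2\le C\sqrt{(r+\log p)/n}\le1/4$ \citep[Theorem~4.6.1]{vershynin}. Condition on such a $\mb Z$. Then $\|\mb B\|_2\le4/n$ and $\gamma\le5r/n\le1/2$.

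\emph{The noise.} Fix vectors $x,y$ of norm at most one. Diagonalizing $\mb B$ and using rotation invariance, $x^T\mb Ny$ has the law of $\sum_{i=1}^n\beta_i(\zeta_i\eta_i-\mathbb E\zeta_i\eta_i)$. Here $|\beta_i|\le4/n$, and the $(\zeta_i,\eta_i)$ are i.i.d.\ centered Gaussian pairs with variances at most $\rho$. Bernstein's inequality \citep[Theorem~2.8.2]{vershynin} gives
\[
\Pr\big\{|x^T\mb Ny|>C\rho(\sqrt{u/n}+u/n)\big\}\le2e^{-u}.
\]
Apply this with $u\asymp\log p$ to all pairs $(e_i,e_j)$ and $(\mb Qe_i,\mb Qe_j)$. Apply it with $u\asymp p$ to all pairs from a $1/4$-net of the sphere with at most $9^p$ points. These two events give \eqref{eq:reg} if $C_0$ is large.

\emph{The matrix $\Sigtil$.} Since $\Psi\succeq\frac34\I$, the matrix $\Sigtil-\Sigma_0/2$ dominates
\[
\tfrac12\mb{AA}^T+(\tfrac12\mb A+2\mb R)(\tfrac12\mb A+2\mb R)^T=\tfrac14\mb{AA}^T+\tfrac12(\mb A+2\mb R)(\mb A+2\mb R)^T+2\mb{RR}^T .
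\]
So $\Sigtil\succeq\Sigs/2$ and $\Sigtil\succeq2\mb{RR}^T$. Consequently $(\Sigs)^{-1/2}\mb A$ and $(\Sigs)^{-1/2}\Sigma_0^{1/2}$ have spectral norm at most $1$, while $\Sigtil^{-1/2}\mb A$, $\Sigtil^{-1/2}\Sigma_0^{1/2}$ and $2\Sigtil^{-1/2}\mb R$ have spectral norm at most $\sqrt2$. Insert
\[
\Sigtil-\Sigs=\mb A(\Psi-\I)\mb A^T+\mb{AR}^T+\mb{RA}^T+4\mb{RR}^T-\gamma\Sigma_0
\]
into the last expression in \eqref{eq:loss}. With $\mb R_0=\Sigma_0^{-1/2}\mb R$, the triangle inequality gives
\[
\D(\Sigtil,\Sigs)^{1/2}\le\sqrt2\,\big(\|\Psi-\I\|_F+4\|\mb R_0\|_F+\gamma\sqrt p\big).
\]
The rows of $\mb R_0$ are i.i.d.\ $\mathcal N(0,\Psi/n)$, so $\|\mb R_0\|_F^2$ is at most $5/(4n)$ times a $\chi^2_{pr}$ variable. Our fourth event is $\|\mb R_0\|_F^2\le Crp/n$. Finally, $\|\Psi-\I\|_F^2\lesssim r(r+\log p)/n\lesssim rp/n$ and $\gamma^2p\lesssim r^2p/n^2\le rp/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
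By \eqref{eq:weyl}, $\rho=1/a$ is allowed, and the sample size condition gives $8b\la_0\omega\le1$. For (i), take $U=\{0\}$, so that $r^*_\perp\le\mu br$. If $n\le p$ then $\omega^2\log p\le p$ and $r\sqrt{p/n}\le rp/n$.

For (ii), let $U$ be the column space of $\Ls$, so that $r^*_\perp=0$. For small $c$ we have $16\omega\xi\le16d\xi\le1$. Hence $4\xi\mu=\max\{4\xi\mu_0,16\omega\xi\la_0\}\le\la$, and likewise $4\omega\la\le\mu$. Since $n\ge p$, we also have $32b\xi\mu_0\omega\le64C_0(b/a)d\xi\le1$. Both assumptions hold, and Theorem~\ref{thm:stoch} gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

We use the methods of Fano and Assouad \citep{yu}. It suffices to prove the two terms separately. Let $m=\lfloor p/4\rfloor\ge p/5$. We build two families on the first $2m$ coordinates, each with at most $r'=\lceil r/2\rceil$ latent variables, variances at most $11$, and total variance at most $2p$.

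The other $p'\ge p/2$ coordinates are independent of these. Their covariance is $\I$ if $r=1$ and $\I+6\,\mb{11}^T$ if $r\ge2$. The latter choice adds one latent direction of coherence $1/p'\le\xi$, and gives $\reff\le(2p+7p')/(6p')\le2$.

\paragraph{The sparse term.} Let $j=d-1$, $q=\lfloor m/j\rfloor$ and $h=j^2q\asymp pd$. Consider the $jq\times jq$ matrices $\mb B$ made of $j^2$ blocks, each a $q\times q$ permutation matrix. There are $(q!)^{j^2}\ge(q/e)^h$ of them. Each has $h$ ones, and shares at least half of them with at most $2^hq^{h/2}$ members of the family. As $q$ exceeds a large constant, greedy selection gives a subfamily of size at least $q^{h/4}$ with pairwise distances $\|\mb B-\mb B'\|_F^2\ge h$.

Let $\delta^2=\log q/(128n)$ and
\[
\mb S_{\mb B}=\I+\delta\begin{pmatrix}0&\mb B\\\mb B^T&0\end{pmatrix},
\]
padded with an identity block. Since $\delta j\le1/2$, its spectrum lies in $[1/2,3/2]$, and it has at most $d$ non-zeros per row. By \eqref{eq:loss},
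\[
n\KL(\mb S_{\mb B}\|\mb S_{\mb B'})\le2n\|\mb S_{\mb B}-\mb S_{\mb B'}\|_F^2\le8n\delta^2h=\tfrac1{16}h\log q .
\]
By Fano's inequality, any test among the subfamily errs with average probability at least $1/2$. So for some member, any given estimator has squared Frobenius error at least $\delta^2h/2\gtrsim pd\log(p/d)/n$ with probability at least $1/2$. Applying this to $[\check\Theta]_2$ and using Lemma~\ref{lem:loss}(b) gives the same order for $\KL$.

\paragraph{The low-rank term.} Let $\mb U_0\in\mathbb R^{m\times r'}$ have as columns the normalized indicators of disjoint sets of size $\lfloor m/r'\rfloor$. Now put $\delta^2=1/(16n)$ and $g^2=\max\{1,p/n\}$. For $\mb Z\in\{\pm1\}^{m\times r'}$ define
\[
\mb A_{\mb Z}=\begin{pmatrix}g\mb U_0\\\delta\mb Z\end{pmatrix},\qquad\Sigma_{\mb Z}=\I+\mb A_{\mb Z}\mb A_{\mb Z}^T .
\]
Here $\Ss=\I$, and $\Ls$ has the column space of $\mb A_{\mb Z}$. Each row of $\mb A_{\mb Z}$ has squared norm at most $10g^2r/p$, and $\mb A_{\mb Z}^T\mb A_{\mb Z}\succeq g^2\I$. So the coherence is at most $10r/p$. The bounds on the variances and their sum follow from $g^2r\le p$ and $r\le n$.

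For two such models write $\Sigma'-\Sigma=(\mb A'-\mb A)\mb A'^T+\mb A(\mb A'-\mb A)^T$. Then \eqref{eq:loss} gives $\D(\Sigma,\Sigma')\le4\|\mb A'-\mb A\|_F^2$. If they differ in one sign, the divergence between the $n$-sample laws is at most $8n\delta^2=1/2$, and their total variation distance is at most $1/2$ by Pinsker's inequality.

Let $\mb Z$ be uniform. Any guess of $\mb Z_{il}$ based on the data \emph{and on the other entries of} $\mb Z$ is then wrong with probability at least $1/4$. The number $H\le mr'$ of wrong guesses has mean at least $mr'/4$, so
\begin{equation}\label{eq:assouad}
\Pr\{H\ge mr'/8\}\ge1/7 .
\end{equation}

To bound $\KL$, fix the data and let $x$ be a fresh sample, with first block $x^{(1)}\in\mathbb R^m$. The coordinates $y_l$ of $\mb U_0^Tx^{(1)}/\sqrt{1+g^2}$ are orthonormal random variables. Let $f_i$ and $\check f_i$ be the conditional means of $x_{m+i}$ given the earlier coordinates, under $\Ths$ and $\check\Theta$. Then
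\[
\mathbb E[f_iy_l]=\mathbb E[x_{m+i}y_l]=\delta\mb Z_{il}\,g/\sqrt{1+g^2},
\]
while $\mathbb E[\check f_iy_l]$ depends only on the data and on the rows of $\mb Z$ before the $i$-th. Use its sign as the guess of $\mb Z_{il}$. If row $i$ has $H_i$ wrong guesses, Bessel's inequality gives $\varepsilon_i:=\mathbb E(\check f_i-f_i)^2\ge\delta^2H_i/2$. Let $v_i\le2$ and $\check v_i$ be the two conditional variances. By the chain rule,
\[
\KL(\Ths\|\check\Theta)\ge\frac12\sum_{i=1}^m\Big(\log\frac{\check v_i}{v_i}+\frac{v_i+\varepsilon_i}{\check v_i}-1\Big)\ge\frac12\sum_{i=1}^m\log\Big(1+\frac{\varepsilon_i}{v_i}\Big)\ge\frac{\delta^2H}{16},
\]
where the last step uses $\delta^2H_i\le1$. With \eqref{eq:assouad}, this gives the order $rp/n$.

For the Frobenius norm let $n\ge p$, so that $g=1$. With probability at least $0.99$ we have $\|\mb Z\|_2\le C\sqrt p$ \citep[Theorem~4.4.5]{vershynin}, and then $\Sigma_{\mb Z}\preceq C'\I$. Project the leading $2m\times2m$ block of $\check\Theta$ onto the convex set $\{\I/C'\preceq\Theta\preceq\I\}$, and let $\check\Sigma$ be the inverse of the projection. On this event, $\|\check\Sigma-\Sigma_{\mb Z}\|_F\le C'^2\|\check\Theta-\Ths\|_F$. The lower left block satisfies $(\Sigma_{\mb Z})_{21}\mb U_0=\delta\mb Z$, so the guesses $\sign(\check\Sigma_{21}\mb U_0)$ obey $\|\check\Sigma-\Sigma_{\mb Z}\|_F^2\ge\delta^2H$. Since $1/7-0.01>1/8$, \eqref{eq:assouad} completes the proof. \qed

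\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Write $\Delta=\Thh-\Ths$ and $\D=\D(\Thh,\Ths)$. If $\Ths\succeq\I/2$ and $\|\Delta\|_F\le1/4$, then $\D\le8\|\Delta\|_F^2$ by \eqref{eq:loss}. It therefore suffices to bound $\D$. We use the following lemma.

\begin{lem}\label{lem:test}
Let $\Ths$ have spectrum in $[1/2,2]$ and let \eqref{eq:meh} hold. Let $\mb Z\in\cW$, and let $\Ths-\I=\mb S'+\mb L'+\mb G$ with symmetric summands and $\mb L'\preceq0$. Put $\nu=\sum_i(1-\Ths_{ii})_+$. Then
\begin{equation}\label{eq:test}
\begin{split}
&\tfrac12\ip{\mb Z}{\Ths-\I}-\tfrac32\cR(\mb S',\mb L')-2\la\nu\\
&\qquad\le2\big(\|\mb G\|_F+\|\mb Z\|_F+2\la\sqrt p\big)\sqrt\D+2\big(\|\mb G\|_2+\|\mb Z\|_2+2\la\big)\D .
\end{split}
\end{equation}
\end{lem}

\begin{proof}
Let $\mb N=\Sighat-\Sigs$ and $\Gamma=\Thh^{-1}-\Sigs=\Wh+\mb N$. By \eqref{eq:meh}, $\mb Z/2-\mb N\in\cW$. Choose a diagonal matrix $\Lambda$, with entries in $[0,2\la]$, such that $\mb W=\mb Z/2-\mb N+\Lambda$ has all diagonal entries equal to $\la$. Then $\mb W\in\cW$, and \eqref{eq:kkt} gives
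\[
0\le\ip{\Wh-\mb W}{\Thh-\I}=\ip{\Gamma-\mb Z/2-\Lambda}{\Delta+(\Ths-\I)} .
\]
We have $\ip{\Gamma}{\Delta}=-\D\le0$ and $-\ip{\Lambda}{\Ths-\I}\le2\la\nu$. By \eqref{eq:dual} and \eqref{eq:meh}, $\ip{\Gamma}{\mb S'+\mb L'}\le\frac32\cR(\mb S',\mb L')$. So the left side of \eqref{eq:test} is at most $\ip{\Gamma}{\mb G}-\ip{\mb Z/2+\Lambda}{\Delta}$. Apply Lemma~\ref{lem:loss}(a) with $b=2$ to the pairs $(\Thh^{-1},\Sigs)$ and $(\Thh,\Ths)$.
\end{proof}

Let $c_1=2^{-22}$, $c_2=2^{-18}$ and $t=\sqrt{\Phi/r}$. Since $n\ge p$ and $d\xi^2\le1$,
\begin{equation}\label{eq:t}
t\le1,\qquad t^2\le\mu,\qquad t\le p/\sqrt{rn}.
\end{equation}
We will use repeatedly that $\sqrt x+x\gtrsim y$ with $0\le y\le1$ implies $x\gtrsim y^2$.

\paragraph{Case 1: $\la^2pd\ge c_1^2\Phi$.} Let $q=\lfloor p/d\rfloor\ge p/(2d)$, and let $\mb H$ be the projector onto the span of the indicators of $q$ disjoint sets of size $d$. Take $\Ths=\Ss=\I+\mb H/2$, $\mb Z=\la d\,\mb H\in\cW$, $\mb G=\mb H/2$ and $\mb S'=\mb L'=0$. Then $\nu=0$, and \eqref{eq:test} gives $\la dq\lesssim(1+\la d)(\sqrt{q\D}+\D)$. Hence
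\[
\D\gtrsim q\min\{1,\la d\}^2\gtrsim\min\{p/d,\ \la^2pd\}\gtrsim\Phi,
\]
because $\Phi\le p^2/(dn)\le p/d$.

\medskip
From now on $\la^2pd<c_1^2\Phi$. This implies
\begin{equation}\label{eq:small}
\la\le c_1\xi\mu,\qquad\la\sqrt p\le c_1t\sqrt r,\qquad\la\le c_1t .
\end{equation}
Let $m\in(p/4,p/2]$ be a power of two, and let $\I_m$ be the projector onto the first $m$ coordinates. Choose $r$ distinct columns $w_1,\dots,w_r$ of the orthogonal Walsh--Hadamard matrix on these coordinates, uniformly at random. Put $\Pi=\sum_jw_jw_j^T$ and $\Pi_0=\Pi-(r/m)\I_m$, which has zero diagonal.

Index the coordinates by $\mathbb F_2^{\log_2m}$. For $x\ne y$, the number $m\Pi_{xy}$ depends only on $x+y$, and is a sum of $r$ signs drawn without replacement from a balanced population. Its modulus exceeds $u$ with probability at most $2e^{-u^2/(2r)}$ \citep{hoeffding}. By a union bound we may fix a choice with $\|\Pi_0\|_\infty\le\sqrt{2r\log(4m)}/m\le8\sqrt{r\log p}/p$. Using \eqref{eq:t} and $r\le m/2$,
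\begin{equation}\label{eq:pi}
t\|\Pi_0\|_\infty\le8\la,\qquad\|\Pi_0\|_2\le1,\qquad r/2\le\ip{\Pi_0}{\Pi}=\|\Pi_0\|_F^2\le r .
\end{equation}

\paragraph{Case 2: $\mu\ge c_2t$.} Take $\Ss=\I$ and $\Ls=-\Pi/2$, whose coherence is $r/m\le\xi$. Let $\mb Z=-c_2t\,\Pi_0$, which lies in $\cW$ by \eqref{eq:pi}, and let $\mb G=-\Pi/2$ and $\mb S'=\mb L'=0$. Then $\nu=r/2$. By \eqref{eq:small} and \eqref{eq:pi}, the left side of \eqref{eq:test} is at least $c_2tr/8-\la r\ge c_2tr/16$, and the right side is $\lesssim\sqrt{r\D}+\D$. So $\D\gtrsim rt^2=\Phi$.

\paragraph{Case 3: $\mu<c_2t$.} Put
\[
\kappa=\frac\mu\la\ge\frac1{c_1\xi},\qquad\tau^2=\frac{256\mu}t\le2^{-10},\qquad\ell=\Big\lfloor\min\Big\{\frac\kappa{32},\frac p{2r}\Big\}\Big\rfloor\ge\min\Big\{\frac\kappa{64},\frac p{4r}\Big\}.
\]
Let $h_1,\dots,h_r$ be the normalized indicators of disjoint sets of size $\ell$ among the last $p-m$ coordinates. Take
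\[
u_j=h_j+\tau w_j,\qquad\Ss=\I,\qquad\Ls=-\tfrac14\sum_ju_ju_j^T .
\]
The $u_j$ are orthogonal, with squared norm $1+\tau^2\le2$. So the spectrum of $\Ths$ lies in $[1/2,1]$, $\nu\le r/2$, and the coherence is at most $\max\{1/\ell,r/m\}\le\xi$.

\emph{The penalty of the truth is large.} Define
\begin{align*}
\mb Z&=\frac\mu{\tau^2}\Pi_0-\frac\mu\tau\sum_j(h_jw_j^T+w_jh_j^T)\\
&=\mu\Big[\sum_j(h_j-w_j/\tau)(h_j-w_j/\tau)^T-\sum_jh_jh_j^T-\frac r{m\tau^2}\I_m\Big].
\end{align*}
We check that $\mb Z\in\cW$. By \eqref{eq:t}, $m\tau^2\ge64p\mu/t\ge64\mu\sqrt{rn}$. As $\mu\sqrt n\ge\sqrt p$, this gives $m\tau^2\ge r$. The last two terms in the bracket act on disjoint coordinates, so $\mb Z\succeq-\mu\I$. As $\la\sqrt n\ge1$, we also get $m\tau^2\ge64\kappa$. Moreover, by \eqref{eq:t} and $t\ge\mu$,
\[
m\tau^2\cdot\frac p{4r}\ge\frac{16p^2\mu}{rt}\ge16nt\mu\ge n\mu^2\ge\kappa^2 .
\]
The last two bounds show that $\ell m\tau^2\ge\kappa^2$. Hence the off-diagonal blocks of $\mb Z$ have entries at most $\mu/(\tau\sqrt{\ell m})\le\la$ in modulus. The leading block is $t\Pi_0/256$, whose entries are at most $\la$ by \eqref{eq:pi}. Thus $\mb Z\in\cW$.

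Each $h_i-w_i/\tau$ is orthogonal to every $u_j$. So $u_j^T\mb Zu_j\le-\mu$ and $\ip{\mb Z}{\Ths-\I}\ge\mu r/4$. Since $\mu/\tau\le\mu/\tau^2=t/256$, we also have $\|\mb Z\|_2\le t$ and $\|\mb Z\|_F\le t\sqrt r$.

\emph{A nearby matrix has a small penalty.} With $v_j=h_j/\sqrt{32}+\sqrt{32}\,\tau w_j$,
\[
u_ju_j^T=\tfrac{31}{32}h_jh_j^T+v_jv_j^T-31\tau^2w_jw_j^T .
\]
So $\Ths-\I=\mb S'+\mb L'+\mb G$, where
\[
\mb S'=-\tfrac{31}{128}\sum_jh_jh_j^T,\qquad\mb L'=-\tfrac14\sum_jv_jv_j^T,\qquad\mb G=\tfrac{31}4\tau^2\Pi .
\]
As $\|h_jh_j^T\|_1=\ell$,
\[
\cR(\mb S',\mb L')\le\frac r4\Big(\la\ell+\frac\mu{32}+32\mu\tau^2\Big)\le\frac{3\mu r}{128}.
\]
The left side of \eqref{eq:test} is therefore at least $\mu r/8-9\mu r/256-\la r\ge\mu r/16$. By \eqref{eq:small}, $t\le\mu/t$ and $\tau^2=256\mu/t$, the right side is $\lesssim(\mu/t)(\sqrt{r\D}+\D)$. So $tr\lesssim\sqrt{r\D}+\D$, and $\D\gtrsim rt^2=\Phi$. \qed

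\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

The condition $1\le r\le cp$ makes $p$ large, and $\log(p/d)\ge\epsilon\log p$.

\emph{Upper bound.} Use Corollary~\ref{cor:rates} with $\omega=d$ and $s\le pd$. If $d^2\log p\le p$, part (i) gives $(pd\log p+rp)/n+r\sqrt{p/n}$. This settles $n\le p$. It also settles case (b), where $\Phi=r\sqrt{p/n}$.

In case (a) with $n\ge p$ we have $rd\le p$, so part (ii) gives $(pd\log p+rp+p^2d\xi^2)/n$. If $d^2\log p\le p$, take the better of the two tunings. If not, $p^2d\xi^2\le p^2/d\le pd\log p$, and part (ii) suffices.

\emph{Lower bound.} Theorem~\ref{thm:minimax} gives the first term, which dominates $\Phi$ if $n\le p$. For $n\ge p$ apply Theorem~\ref{thm:bias}. In case (b), apply it to the subclass $\cP(1,r,1)$, and note that $r\sqrt{p/n}\le p^2/n$. Its models have $\|\Sigs\|_2\le2$, so \eqref{eq:meh} holds with probability at least $1-1/p$, by Lemma~\ref{lem:split} with $r=0$, $E=\emptyset$ and $U=\{0\}$. \qed

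\medskip
\emph{The exhaustive search bound.} Consider the members of $\cP(d,r,1)$ with spectrum in $[1/2,2]$. On this set $\KL$, $\D$ and the squared Frobenius distance are comparable. Discretizing the non-zeros of $\mb S$ and a $p\times r$ factor of $-\mb L$ gives an $n^{-1/2}$-net of it in Frobenius norm, of log-cardinality at most $u=C(pd+rp)\log(np)$. For $\Theta$ in the net, the negative log-likelihood in \eqref{eq:ml} exceeds its value at $\Ths$ by $2\KL(\Ths\|\Theta)+\ip{\Sighat-\Sigs}{\Theta-\Ths}$. By Bernstein's inequality and a union bound, with probability at least $1-1/p$ the last term has modulus $\lesssim\|\Theta-\Ths\|_F\sqrt{u/n}+u/n$ throughout the net. Comparing the minimizer over the net with the net point nearest to $\Ths$ gives $\D\lesssim u/n$.

\end{document}
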